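\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}

\begin{document}

\begin{center}
{\Large\bf The Cost of Stationarity in Low-Rank Models\\[2mm] for Spatial Extremes}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}

Scalable models for spatial extremes generate local tail dependence from a limited number of independent shocks, each spread over space by a fixed, compactly supported basis function. Such models are not stationary, and the number of shocks needed to make them nearly so has been chosen empirically. We study this trade-off over all possible bases. With $K$ shocks per unit volume in $\R^d$, the smallest attainable relative departure of a factor model from tail-stationarity is of exact order $K^{-2/d}$. We then show that multiplication by a Mat\'ern field, as in the SHOT model of Hazra, Huser and Bolin, removes this barrier. Accuracy $\epsilon$ requires order $\epsilon^{-d/2}$ shocks per unit volume without the Gaussian factor, whereas a power of $\log(1/\epsilon)$ is both necessary and sufficient with it. The gain is uniform over the size of the domain and the positions of the sites and, in the absence of a nugget, over their number. It requires an infinitely smooth kernel in place of the Wendland kernel now in use. Finally, for both Pareto-tailed and Weibull-tailed shocks, we construct an exactly stationary and isotropic process whose joint exceedance probabilities, at all levels, agree with those of the low-rank model up to an error that is exponentially small in a power of $K$.

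\medskip\noindent
{\bf Keywords:} Gaussian scale mixture; Low-rank spatial process; Mat\'ern field; Max-linear model; Spatial extremes; Stable tail dependence function; Tail-stationarity.

\section{Introduction}

Floods, heatwaves and windstorms are local events, yet the risk they pose must often be assessed over a whole country. Statistical models built for this purpose are used to compare regions through their joint exceedance probabilities. Any spatial pattern that comes from the discretization of the model, and not from the data, is passed on to this comparison. It is therefore important to know how large such patterns are and what it costs to remove them.

Three requirements compete. (i) Extremal dependence should be \emph{local}. For a process $X$ with marginal distribution functions $F_s$, the tail-correlation coefficient
\[
\chi(s,t)=\lim_{u\to1}\Pr\{X(s)>F_s^{-1}(u)\mid X(t)>F_t^{-1}(u)\}
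\]
should be positive (asymptotic dependence, AD) for nearby sites and zero (asymptotic independence, AI) for distant ones. (ii) The model should have \emph{low rank}, that is, few latent non-Gaussian variables per unit area, because Bayesian inference has to impute each of them for every time replicate. (iii) The dependence structure should be \emph{stationary}, unless the modeler decides otherwise.

Classical constructions meet two of these requirements. Moving maxima (Smith, 1990) and Cauchy convolutions (Krupskii and Huser, 2022) with compactly supported kernels are local and stationary, but involve a continuum of storm centers. Gaussian scale mixtures with a single random scale (Huser et al., 2017) are stationary and of rank one, but not local. Max-linear and related factor models (Wang and Stoev, 2011; Reich and Shaby, 2012) attach shocks to fixed basis functions, and give up stationarity. Max-linear models are dense among multivariate extremal dependence structures (Foug\`eres et al., 2013; Cooley and Thibaud, 2019). This does not say how many knots a spatial model needs, or whether better basis functions would reduce that number.

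The question was brought into focus by Hazra et al.\ (2021). Their SHOT model multiplies a Mat\'ern field by a low-rank random scale built from Wendland functions; related constructions are used by Zhang et al.\ (2023) and Shi et al.\ (2024). They argue through a law of large numbers that the model approaches tail-stationarity as knots are added, and they single out the resulting trade-off with computing time. They also observe numerically that the mixture is closer to stationarity than its scale process. We are not aware of any bound on either departure from stationarity, or of any explanation of the difference between them.

We here show that the two departures are of entirely different orders. Let $K$ be the number of knots per unit volume. (i) First, the tail dependence of the scale process, or of any local factor model, is nonstationary by a relative amount of order at least $K^{-2/d}$, whatever the basis functions and knots. This order is attained. (ii) Second, with a Mat\'ern factor and an infinitely smooth kernel, the departure is at most $C\exp(-cK^a)$ for an explicit $a>0$. No basis does better than a stretched exponential, and Wendland bases achieve at best a polynomial rate. (iii) Third, the same rate holds at finite levels, where it measures the distance to an exactly stationary and isotropic process. The three requirements can thus be met together, to accuracy $\epsilon$, with a number of knots per unit volume that is polylogarithmic in $1/\epsilon$.

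Several of our tools have well-known antecedents. The exponent $2/d$ is that of quadrature for convex functions (Katscher et al., 1996), although our lower bound must deal with arbitrary basis functions and not only with the choice of nodes. Lattice sums of analytic functions converge exponentially (Trefethen and Weideman, 2014), and we localize this fact with B-splines (Strang and Fix, 1973). The smoothing of rectangle probabilities by an independent Gaussian component goes back to Anderson et al.\ (1998); see also Chernozhukov et al.\ (2023). To dispense with that component, we use a branch-and-bound search of the kind developed by Munos (2011) and, for Brownian motion, by Calvin et al.\ (2017) and Grill et al.\ (2018).

Section~\ref{sec:model} describes the models and our measure of nonstationarity. Section~\ref{sec:props} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material that follows.

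\section{Modeling}\label{sec:model}

\subsection{SHOT model with an arbitrary basis}

We consider $X(s)=R(s)Z(s)$, $s\in\R^d$, with $R(\cdot)$ and $Z(\cdot)$ independent. The unit of length is the radius of the basis functions, denoted $\phi$ by Hazra et al.\ (2021). A \emph{unit cube} is a translate of $[0,1)^d$.

\subsubsection{Construction of $Z(\cdot)$}

Let $Z=\sqrt r\,Z_0+\sqrt{1-r}\,\eta$, where $r\in(0,1]$ and the nugget $\eta(s)$ consists of independent standard normal variables, independent of $Z_0$. The field $Z_0$ is centered, stationary, isotropic and Gaussian, with unit variance. We assume that its spectral density lies between two positive multiples of
\begin{equation}\label{eq:spec}
(1+|\xi|^2)^{-\nu-d/2},\qquad \xi\in\R^d,
\end{equation}
for some $\nu>0$. This covers Mat\'ern fields of any range and smoothness.

\subsubsection{Construction of $R(\cdot)$}

A \emph{basis of density $K$} is a family of Borel functions $B_k\ge0$ with $\sum_kB_k\equiv1$, such that each $B_k$ vanishes outside the open unit ball around a knot $u_k$, and no unit cube contains more than $K$ knots, counted with multiplicity. No smoothness or common shape is assumed. For $\gamma>0$ and $\beta\ge0$, set
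\begin{equation}\label{eq:R}
R(s)=g_\beta\{S(s)\},\qquad S(s)=\sum_kB_k(s)^{1/\gamma}P_k,
\end{equation}
where $g_0(t)=t$, $g_\beta(t)=(1+\beta\log t)^{1/\beta}$ for $\beta>0$, and the $P_k$ are independent with $\Pr(P_k>y)=y^{-\gamma}$, $y\ge1$. This is the SHOT scale process, because for $\beta>0$ its Weibull-tailed effects $R_k^*$ enter only through the Pareto variables $P_k=\exp\{(R_k^{*\beta}-1)/\beta\}$. When $\beta>0$ we assume $\gamma\ge1$, so that $S\ge1$ and \eqref{eq:R} is well defined.

Our upper bounds use one specific basis. Let $\omega$ be the probability density proportional to $\exp\{-1/(1-|s|^2)\}\,\mathbb I(|s|<1)$, and write $\tilde\omega=\omega^{1/\gamma}$. For $K=\delta^{-d}$, with $1/\delta$ a sufficiently large integer, the \emph{bump basis} is
\begin{equation}\label{eq:bump}
B_k(s)=\frac{\omega(s-u_k)}{\sum_{k'}\omega(s-u_{k'})},\qquad u_k=\delta k,\quad k\in\mathbb Z^d .
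\end{equation}

\subsection{Measuring nonstationarity}

Let $\beta=0$, and let $x\not\equiv0$ be a nonnegative function on $\R^d$ with finite support. The stable tail dependence functions of $R$ and $X$ are
\begin{equation}\label{eq:ell}
\ell_R(x)=\sum_k\max_s x(s)B_k(s),\qquad
\ell_X(x)=\sum_k\E\max_s x(s)B_k(s)W(s),
\end{equation}
where $W(s)=Z(s)_+^\gamma/\E\{Z(0)_+^\gamma\}$. That is, $t\Pr\{x(s)R(s)^\gamma>t\text{ for some }s\}\to\ell_R(x)$ as $t\to\infty$, and likewise for $X$ with $R^\gamma W$ in place of $R^\gamma$. This follows from the single large jump principle and the multivariate Breiman lemma (Basrak et al., 2002). For $s\neq t$, we have $\chi(s,t)=2-\ell(\mathbb I_{\{s,t\}})$. The function $\ell_R$ is also that of the max-linear model with loadings $B_k$.

Write $x_h=x(\cdot-h)$. For $N\le\infty$, define the \emph{stationarity defect}
\[
\Delta_R(N)=\sup\left\{\left|\frac{\ell_R(x_h)}{\ell_R(x)}-1\right|:\ h\in\R^d,\ x\text{ has at most $N$ support points}\right\},
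\]
and define $\Delta_X(N)$ in the same way. The defect is the largest relative change in the limiting risk of an exceedance at $N$ sites when the sites and their thresholds are translated. Tail-stationarity of the coefficient $\chi$, as considered by Hazra et al.\ (2021), is controlled by $N=2$.

\subsection{Stationary counterparts}

Replacing the knots by a continuum gives the stationary and isotropic functions
\[
\ell_R^\circ(x)=\int\max_s x(s)\omega(s-u)\,\dd u,\qquad
\ell_X^\circ(x)=\int\E\max_s x(s)\omega(s-u)W(s)\,\dd u .
\]
Both describe AD at distances below $2$ and AI at larger distances.

We also need counterparts at finite levels. Let $\Pi$ be a measure on $(0,\infty)$ such that
\begin{equation}\label{eq:M}
M=\int\min(y,y^q)\,\Pi(\dd y)<\infty\qquad\text{for some }q\in(0,1].
\end{equation}
Fix $\sigma_0>0$, with $\sigma_0\ge1$ if $\beta>0$. Given a Poisson process $\{(y_i,v_i)\}$ with intensity $\Pi\otimes\mu$, independent of $Z$, put
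\begin{equation}\label{eq:levy}
X^\mu(s)=g_\beta\{\sigma_0S^\mu(s)\}Z(s),\qquad S^\mu(s)=1+\sum_iy_i\,\tilde\omega(s-v_i).
\end{equation}
For Lebesgue measure $\mu_\infty$, this process is exactly stationary and isotropic. For the measure $\mu_K$ that gives mass $1/K$ to each knot in \eqref{eq:bump}, it is a low-rank model with independent and identically distributed coefficients.

The SHOT model itself has such a counterpart. Hazra et al.\ (2021) saw a lack of infinite divisibility as an obstacle to a continuum version. However, $P_k-1$ has a completely monotone density, and every such density is infinitely divisible (Steutel and van Harn, 2004). Let $\Pi_0$ be its L\'evy measure, let $\{(y_i,v_i)\}$ be Poisson with intensity $K\Pi_0\otimes\mu_\infty$, and let $\Lambda_K$ be the random measure equal to $K\mu_\infty$ plus an atom of mass $y_i$ at each $v_i$. Then $\Lambda_K$ gives a Pareto mass to every set of volume $1/K$, independently over disjoint sets. We define
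\begin{equation}\label{eq:twin}
X^\circ(s)=g_\beta\left[\int\{\omega(s-u)/K\}^{1/\gamma}\,\Lambda_K(\dd u)\right]Z(s),
\end{equation}
which is again exactly stationary and isotropic.

\section{Model properties}\label{sec:props}

Positive constants $c,C$ may change from line to line. They depend only on $d$, $\beta$, $\gamma$, $q$ and the law of $Z$. Statements about the lattice \eqref{eq:bump} hold for all sufficiently large $K$ of the stated form.

\subsection{The scale process}

\begin{thm}\label{thm:R}
Let $\beta=0$. With constants depending only on $d$:
\begin{enumerate}
\item[(a)] every basis of density $K$ satisfies $\Delta_R(N)\ge cK^{-2/d}$ for $N\ge8^dK$;
\item[(b)] the bump basis satisfies $|\ell_R(x)/\ell^\circ_R(x)-1|\le CK^{-2/d}$ for all $x$, and hence $\Delta_R(\infty)\le CK^{-2/d}$.
\end{enumerate}
\end{thm}

In the plane, the best possible defect is therefore of order $1/K$. Irregular knots, multiresolution bases and bases learned from data can improve only the constant. The obstruction is that a factor model sees a region only through the few points at which its weighted basis functions peak, and a translation moves these points off the peaks. The proof of (a) uses only sites in $[-3,4]^d$, so the bound also applies to bounded domains.

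\subsection{The scale mixture process}

Set $(n,\lambda)=(0,1)$ if $r<1$, and $(n,\lambda)=(\lceil\nu+d/2\rceil,\,2+d/\nu)$ if $r=1$. Define
\begin{equation}\label{eq:a}
a=\frac1{d(2n+3+\lambda)},
\end{equation}
so that $a=1/(4d)$ in the presence of a nugget. If $r=1$, we call every finite set of sites \emph{admissible}. If $r<1$, a finite set is admissible if no unit cube contains more than $\exp(c_*K^a)$ of its points, where $c_*>0$ is a constant fixed in the proof.

\begin{thm}\label{thm:X}
Let $\beta=0$.
\begin{enumerate}
\item[(a)] Every basis of density $K$ satisfies $\Delta_X(2)\ge\exp\{-CK^{2/(d+1)}\log(2K)\}$.
\item[(b)] For the bump basis and every $x$ with admissible support,
\[
\left|\frac{\ell_X(x)}{\ell_X^\circ(x)}-1\right|\le C\exp(-cK^a).
\]
In particular, $\Delta_X(\infty)\le C\exp(-cK^a)$ when $r=1$.
\end{enumerate}
\end{thm}

Part (a) shows that exact tail-stationarity is impossible with any fixed basis, even for pairs. Part (b) is our main result. Its constants do not depend on the extent of the domain, on the thresholds, or on how close the sites are to each other. Combining the two theorems gives the cost of stationarity.

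\begin{cor}\label{cor}
Let $\beta=0$. Take $N=\infty$ if $r=1$, and $N=\lceil\epsilon^{-d}\rceil$ if $r<1$. Let $K_R(\epsilon)$ and $K_X(\epsilon)$ be the smallest densities for which some basis achieves $\Delta_R(N)\le\epsilon$ and $\Delta_X(N)\le\epsilon$, respectively. For all sufficiently small $\epsilon$,
\[
c\,\epsilon^{-d/2}\le K_R(\epsilon)\le C\epsilon^{-d/2},\qquad
c\left\{\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right\}^{(d+1)/2}\le K_X(\epsilon)\le C\{\log(1/\epsilon)\}^{1/a}.
\]
\end{cor}

To see where the gain comes from, note that $\max_sx(s)\omega(s-u)$ has kinks as a function of the knot position $u$, and that averaging over $Z$ smooths them. The difficulty is to make the smoothing uniform over sets of sites. A change of measure for the whole field is not available, since even the laws of $Z_0$ and $(1+\epsilon)Z_0$ are mutually singular. We show instead that an exceedance event is decided, with high probability, by a few adaptively chosen values of the field. We then change the measure only on those values.

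Both the change of kernel and the restriction to admissible sets are needed.

\begin{prop}\label{prop:sharp}
Let $\beta=0$.
\begin{enumerate}
\item[(a)] If a basis of density $K$ is obtained by normalizing translates of the Wendland kernel $(1-|s|)_+^6(35|s|^2+18|s|+3)$, then $\Delta_X(2)\ge cK^{-1-12/(d+1)}$, whatever the knots.
\item[(b)] If $r<1$ and the basis functions are continuous, then $\Delta_X(\infty)\ge\Delta_R(\infty)\ge cK^{-2/d}$.
\end{enumerate}
\end{prop}

Part (b) reflects the fact that the maximum of a very large number of nugget terms is almost deterministic. By Theorem~\ref{thm:X}, this effect requires superpolynomially many sites per unit volume.

\subsection{Stationarity at finite levels}

The SHOT model is fitted at finite thresholds, and for $\beta>0$ it is AI at all distances. We therefore also compare entire distributions. For a finite set $\calS$ of sites, a \emph{rectangle} is a product $\calA=\prod_{s\in\calS}I_s$ of possibly unbounded intervals, and $X\in\calA$ means that $X(s)\in I_s$ for all $s\in\calS$. Rectangles describe joint distribution functions, joint survival functions, and every prescribed pattern of exceedances and censored values.

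\begin{thm}\label{thm:law}
Let $\beta\ge0$. Let $\calS$ be an admissible set covered by $V$ unit cubes, and let $\calA$ be a rectangle.
\begin{enumerate}
\item[(a)] For every $\Pi$ and $\sigma_0$ as in \eqref{eq:M}--\eqref{eq:levy},
\[
|\Pr(X^{\mu_K}\in\calA)-\Pr(X^{\mu_\infty}\in\calA)|\le C(1+M)V\exp(-cK^a).
\]
\item[(b)] The SHOT process with the bump basis and the stationary process \eqref{eq:twin} satisfy
\[
|\Pr(X\in\calA)-\Pr(X^\circ\in\calA)|\le CV\exp(-cK^a).
\]
\end{enumerate}
\end{thm}

By part (a), any stationary model of the form \eqref{eq:levy} can be replaced, to accuracy $\epsilon$, by one with order $\{\log(V/\epsilon)\}^{1/a}$ independent shocks per unit volume. In part (b), the error is smaller than every power of $1/K$. It thus gives a small relative error for events whose probability is any fixed power of $1/K$. This matters when $\gamma>1$, because $S(s)/\E S(s)$ then tends to one as $K\to\infty$, and the shocks affect only increasingly rare events.

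\section{Discussion}\label{sec:disc}

We have quantified the trade-off between rank and stationarity in local models for spatial extremes. For factor models the cost is polynomial, with a sharp exponent. A Mat\'ern factor makes it polylogarithmic. The Gaussian component of the SHOT model, introduced for its flexibility and computational convenience, therefore also conceals the knots. To benefit fully from this, one should replace the Wendland kernel by the kernel in \eqref{eq:bump}. This keeps the compact support and changes only the matrix of basis function values.

Our results have limits. The two exponents for $K_X(\epsilon)$ do not match, and we have not optimized \eqref{eq:a} or the constants. The bounds thus describe orders of magnitude, and do not certify a particular choice such as 25 knots. Theorem~\ref{thm:R}(a) uses order $K$ sites, and we do not know the best order of the pairwise defect $\Delta_R(2)$. We have treated $Z_0$ as exact, so a finite-element approximation adds its own error.

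Finally, the lower bounds concern fixed bases. Redrawing each knot uniformly within its cell, with unnormalized kernels, would give $\ell_X^\circ$ exactly, but the knots would then have to be imputed for every replicate. Theorem~\ref{thm:X} shows that asymptotically little is lost by keeping them fixed.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $U(v)=v+[-2,2)^d$. Bold letters $\bi,\bj$ are multi-indices, and $\Phi$ is the standard normal distribution function.

\section{Lattice sums}

For a continuous function $F$ and an integer $L\ge2$, let $e_L(F;v)$ be the uniform distance, on the cube $v+[-L\delta/2,L\delta/2]^d$, from $F$ to the polynomials of degree less than $L$. It is a seminorm in $F$.

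\begin{lem}\label{lem:quad}
If $F$ is continuous with compact support, then
\[
\Big|\delta^d\sum_kF(\delta k)-\int F\Big|\le2\int e_L(F;v)\,\dd v .
\]
\end{lem}

\begin{proof}
Let $\psi$ be the density of a sum of $L$ independent uniform vectors on $[-\delta/2,\delta/2]^d$. It is continuous, and its Fourier transform vanishes to order $L$ at the nonzero points of the dual lattice. By Poisson summation, the functional
\[
F\mapsto\delta^d\sum_k\psi(\delta k-v)F(\delta k)-\int\psi(u-v)F(u)\,\dd u
\]
vanishes on polynomials of degree less than $L$. It is therefore a difference of two probability measures on the cube above, and its absolute value is at most $2e_L(F;v)$. Integrate over $v$.
\end{proof}

Given $x$, define
\[
F_R(u)=\max_sx(s)\omega(s-u),\quad F_X(u)=\E\max_sx(s)\omega(s-u)W(s),\quad \bar x(v)=\max_{s\in U(v)}x(s).
\]
Since $\int\omega=1$, we have $\bar x(v)\le\int_{\|u-v\|\le3}F_R(u)\,\dd u$. Jensen's inequality gives $F_R\le F_X$. Hence
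\begin{equation}\label{eq:xbar}
\int\bar x\le6^d\ell_R^\circ(x)\le6^d\ell_X^\circ(x).
\end{equation}

\section{Proof of Theorem~\ref{thm:R}}

\emph{Part (a).} Write $\ell=\ell_R$ and $\Delta=\Delta_R(8^dK)$. We may assume $\Delta\le1$. Let $Q=[0,1]^d$ and $D=[-3,3]^d$. Extend $\ell$ to bounded functions $x\ge0$ supported in a translate of $D$, by using suprema in \eqref{eq:ell}. At most $8^dK$ basis functions contribute. Choosing one near-maximizer for each of them gives
\begin{equation}\label{eq:few}
\ell(x)=\sup\{\ell(x\mathbb I_A):\#A\le8^dK\}.
\end{equation}
Consequently $\ell(x_h)\le(1+\Delta)\ell(x)$ for all such $x$.

Let $I$ be the set of $k$ for which $B_k$ does not vanish identically on $Q$. These functions are supported in $[-2,3]^d$. Put $m_k=\sup B_k$ and $\bar m=\sum_{k\in I}m_k$. Covering $D$ by $6^d$ translates of $Q$ gives $\ell(\mathbb I_D)\le2\cdot6^d\bar m$.

For $k\in I$, the function $G_k(p)=\sup_s\{p^\top s+\log B_k(s)\}$ is convex, and $3$-Lipschitz in each coordinate. For $t\in(0,1]$ and the $j$th unit vector $e_j$, let
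\[
D_{kj}(p)=G_k(p+te_j)+G_k(p-te_j)-2G_k(p)\ge0 .
\]
Showing only the $j$th argument of $G_k$, we have
\[
\int_0^1D_{kj}\,\dd p_j=\int_0^t\{G_k(1+y)-G_k(1+y-t)-G_k(y)+G_k(y-t)\}\,\dd y\le6t^2 .
\]
We can thus fix $p\in Q$ with $\sum_{k\in I}m_k\sum_jD_{kj}(p)\le6dt^2\bar m$. The set $I'$ of indices with $\sum_jD_{kj}(p)\le12dt^2$ then satisfies $\sum_{k\in I'}m_k\ge\bar m/2$.

Consider the sets of near-maximizers
\[
E_k=\{s:p^\top s+\log B_k(s)\ge G_k(p)-t^2\}.
\]
If $s,s'\in E_k$, then using $s$ in $G_k(p+te_j)$ and $s'$ in $G_k(p-te_j)$ gives $t(s_j-s_j')\le D_{kj}(p)+2t^2$. For $k\in I'$, the set $E_k$ therefore lies in a cube of side $14dt$. Choose $t=cK^{-1/d}$ such that $8^dK(14dt)^d\le1/2$.

Let $x(s)=e^{p^\top s}\mathbb I_D(s)$, so that $\ell(x)\le C\bar m$. Given $\theta>0$, use \eqref{eq:few} to choose $A$ with $\#A\le8^dK$ and $\ell(x\mathbb I_A)\ge(1-\theta)\ell(x)$. For $h$ uniform on $Q$ and $k\in I'$, the set $A+h$ misses the cube containing $E_k$ with probability at least $1/2$. Hence there are $h\in Q$ and $I''\subset I'$ such that $\sum_{k\in I''}m_k\ge\bar m/4$ and $A+h$ misses $E_k$ for all $k\in I''$. Now $D+h$ contains the supports of these $B_k$, and $G_k(p)\ge\log m_k-2d$. Therefore
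\[
\ell(x_h)-\ell\{(x\mathbb I_A)_h\}\ge\sum_{k\in I''}e^{-p^\top h}e^{G_k(p)}(1-e^{-t^2})\ge c\,\bar m\,t^2 .
\]
The left side is at most $\{1+\Delta-(1-\Delta)(1-\theta)\}\ell(x)\le C(2\Delta+\theta)\bar m$. Letting $\theta\to0$ gives $\Delta\ge ct^2$.

\medskip\noindent
\emph{Part (b).} The second derivatives of $\omega$ are bounded, so $H(y)=F_R(v+y)+C\bar x(v)|y|^2$ is convex on $[-\delta,\delta]^d$. Let $H_0$ be an affine function supporting $H$ at $0$. The function $H-H_0$ is nonnegative and convex, so it is bounded by the sum of its values at the vertices. In that sum the linear terms cancel. Thus
\[
e_2(F_R;v)\le\sum_{e\in\{-1,1\}^d}\{F_R(v+\delta e)-F_R(v)\}+C\delta^2\bar x(v).
\]
The sum integrates to zero in $v$. Lemma~\ref{lem:quad} and \eqref{eq:xbar} give $\delta^d\sum_kF_R(\delta k)=\{1+O(\delta^2)\}\ell_R^\circ(x)$. The case of a single site shows that $\delta^d\sum_k\omega(s-u_k)=1+O(\delta^2)$ uniformly in $s$. So the normalization in \eqref{eq:bump} contributes only another factor $1+O(\delta^2)$. \qed

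\section{Estimates for the kernel}

From now on, put
\[
L=\lfloor c_0K^a\rfloor,\qquad\varrho=2L\delta,\qquad c_*=c_0/2,
\]
where $c_0\in(0,1]$ is a constant chosen in Lemma~\ref{lem:shock}. The constants in the intermediate estimates do not depend on $c_0$. Since $K$ is large, so is $L$. By \eqref{eq:a},
\begin{equation}\label{eq:rho}
L^{2n+2}\varrho\le2c_0L^{-\lambda},
\end{equation}
and in particular $L^2\varrho\le2/L$. If $r<1$, an admissible set has at most $e^L$ points in each cube $U(v)$. Let $\omega_*$ denote either $\omega$ or $\tilde\omega$.

\begin{lem}\label{lem:kernel}
For $|\bi|\le2L$ and all $s$, \ $|\partial^\bi\omega_*(s)|\le C\,\bi!\,(CL^2)^{|\bi|}\{\omega_*(s)+e^{-4L}\}$.
\end{lem}

\begin{proof}
In the unit ball, $\omega_*$ is a constant multiple of $e^{-\theta/\tau}$, where $\tau=1-|s|^2$ and $\theta>0$ is fixed. On a complex polydisc of radius $c\tau^2$ around $s$, the exponent changes by at most one. Cauchy's estimate gives $|\partial^\bi\omega_*(s)|\le C\,\bi!\,(c\tau^2)^{-|\bi|}e^{-\theta/\tau}$. This proves the claim when $\tau\ge\theta/(4L)$. On $(0,\theta/(4L)]$, the function $\tau^{-2|\bi|}e^{-\theta/\tau}$ is increasing, so it is bounded by its value at the right endpoint. Outside the open unit ball all derivatives vanish.
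\end{proof}

For fixed $v$, consider the Taylor polynomial
\[
T_z(s)=\sum_{|\bi|<L}\partial^\bi\omega_*(s-v)(-z)^\bi/\bi!,\qquad z\in\mathbb C^d,\ \|z\|<\varrho .
\]
It vanishes for $|s-v|\ge1$. Use Lemma~\ref{lem:kernel}, the inequality $(\bi+\bj)!\le2^{|\bi|+|\bj|}\,\bi!\,\bj!$ and $L^2\varrho\le2/L$. Summing a geometric series, and applying Taylor's theorem, we obtain
\begin{align}
|\partial^\bj(T_z-T_0)(s)|&\le CL^{2|\bj|+2}\varrho\,\{\omega_*(s-v)+e^{-4L}\},&&|\bj|\le n,\label{eq:T1}\\
|\omega_*(s-v-z)-T_z(s)|&\le C(CL^2\varrho)^L\le e^{-10L},&&z\text{ real}.\label{eq:T2}
\end{align}
By \eqref{eq:T2} and Lemma~\ref{lem:quad}, uniformly in $s$,
\begin{equation}\label{eq:norm}
\delta^d\sum_k\omega_*(s-u_k)=\{1+O(e^{-L})\}\int\omega_* .
\end{equation}

\section{Estimates for the Gaussian field}

Put $\alpha=\nu+d/2$ and $n_0=\lceil\alpha\rceil$. Let $\mathcal Y$ be the class of centered Gaussian fields whose covariance, as a quadratic form, lies between $1/4$ and $4$ times that of $Z_0$.

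\begin{lem}\label{lem:gauss}
\begin{enumerate}
\item[(i)] For a complex function $w$, complex numbers $a_i$ and points $t_i$,
\[
\E\Big|\sum_ia_iw(t_i)Z_0(t_i)\Big|^2\le C\|w\|_{C^{n_0}}^2\,\E\Big|\sum_ia_iZ_0(t_i)\Big|^2 .
\]
\item[(ii)] Consider finitely many cubes $Q$ of side $l\le4$ whose concentric doubles have disjoint interiors. On any finite set of points in these cubes, every $Y\in\mathcal Y$ has the law of $Y'+cl^\nu\sum_Q\xi_Q\mathbb I_Q$, where the $\xi_Q$ are independent standard normal variables, independent of $Y'$.
\item[(iii)] For a cube $Q$ of side $l\le1$, let $I_Q$ be tensor-product polynomial interpolation on a regular grid of $n_0^d$ interior points. For $Y\in\mathcal Y$, finite $A\subset Q$ and $t>0$,
\[
\Pr\Big(\max_A|Y-I_QY|>tl^\nu\Big)\le Ce^{-ct^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:spec}, for a finitely supported measure $\mu$, the quantity $\E|\int Z_0\,\dd\mu|^2$ is comparable to the squared Sobolev norm $\|\mu\|_{H^{-\alpha}}^2$.

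(i) By Leibniz's rule, multiplication by $w$ has norm at most $C\|w\|_{C^{n_0}}$ on $H^0$ and on $H^{n_0}$. The same holds on $H^\alpha$ by interpolation, and on $H^{-\alpha}$ by duality.

(ii) Let $\zeta_Q$ be translated and rescaled copies of a smooth function, equal to one on $Q$ and supported in its double. The squared $H^j$ norm of $\sum_Qa_Q\zeta_Q$ is at most $Cl^{d-2j}\sum_Qa_Q^2$ for $j=0$ and $j=n_0$, and hence for $j=\alpha$. By duality, $l^{2\nu}\sum_Q(\int\zeta_Q\,\dd\mu)^2\le C\|\mu\|_{H^{-\alpha}}^2$. So the covariance of $Y$ dominates that of $cl^\nu\sum_Q\xi_Q\zeta_Q$.

(iii) Rescale $Q$ to the unit cube, and let $R_\xi$ be the interpolation residual of $y\mapsto e^{{\rm i}\xi^\top y}$. Interpolation reproduces polynomials of degree less than $n_0$. Hence $|R_\xi(y)-R_\xi(y')|$ is at most $C|\xi|^{n_0}|y-y'|$ for $|\xi|\le1$, and at most $C\min(|\xi||y-y'|,1)$ for $|\xi|>1$. The spectral density of the rescaled field $Z_0$ is at most $Cl^{2\nu}|\xi|^{-2\nu-d}$, and $n_0>\nu$. So the increments of $l^{-\nu}(Y-I_QY)$ have variance at most $C|y-y'|^{\min(\nu,1)}$. This process vanishes at the grid points. The claim follows from Dudley's entropy bound and the Borell--TIS inequality (Adler and Taylor, 2007).
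\end{proof}

The same two inequalities give $\Pr(\sup_{U(v)}|Z_0|>t)\le Ce^{-ct^2}$. With a union bound for the nugget, every admissible $\calS$ satisfies
\begin{equation}\label{eq:max}
\Pr\Big(\max_{\calS\cap U(v)}|Z|>t\Big)\le Ce^{L-ct^2}.
\end{equation}

\begin{lem}\label{lem:pert}
Let $\calS$ be admissible. Let $R_1,R_2$ be positive deterministic functions on $\calS$ that agree outside $V$ unit cubes and satisfy $|\log R_1-\log R_2|\le\theta$. For every rectangle $\calA$,
\[
|\Pr(R_1Z\in\calA)-\Pr(R_2Z\in\calA)|\le CV(\theta\sqrt L+e^{-L}).
\]
\end{lem}

\begin{proof}
We may assume $\theta\le1$. Change one cube $Q$ at a time and rescale the intervals. This reduces the problem to $V=1$ and $R_1\equiv1$. By \eqref{eq:max}, we have $|R_2Z-Z|\le C\theta\sqrt L$ on $\calS$, except with probability $Ce^{-L}$. Let $b_-(s)\le b_+(s)$ be the endpoints of $I_s$. The two events can then differ only if $\max_{\calS\cap Q}(Z-b_+)$ or $\max_{\calS\cap Q}(b_--Z)$ lies within $C\theta\sqrt L$ of zero. By Lemma~\ref{lem:gauss}(ii) applied to $Z_0$ on the single cube $Q$, each of these maxima is either $-\infty$ or has a density bounded by $C$.
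\end{proof}

The next lemma is a search of the type used by Munos (2011) and Grill et al.\ (2018). We give a full proof because we need an arbitrary barrier and a single rule for the whole class $\mathcal Y$.

\begin{lem}\label{lem:tree}
Let $\calS\subset U=U(v)$ be finite and let $\calA$ be a rectangle. There is a deterministic sequential rule that evaluates a field at no more than $m\le CL^{2+d/\nu}$ points of $U$, and then accepts or rejects, with the following properties.
\begin{enumerate}
\item[(i)] For every $Y\in\mathcal Y$, acceptance and the event $\{Y\in\calA\}$ differ with probability at most $Ce^{-L}$.
\item[(ii)] The rule has at most $e^m$ possible histories. Each history $\mathsf h$ determines the decision and a set $T_{\mathsf h}$ of at most $m$ points. It occurs if and only if $Y|_{T_{\mathsf h}}$ lies in a given Borel set $A_{\mathsf h}$.
\end{enumerate}
\end{lem}

\begin{proof}
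It suffices to treat the event $\{Y\le b\text{ on }\calS\}$ with $b$ finite. For a rectangle, we run the rule on $Y$ and on $-Y$ and enlarge $m$.

\emph{The rule.} At level $j=0,\dots,J=\lceil3L/\nu\rceil$, partition $U$ into half-open cubes of side $2^{-j}$. There are at most $e^{C_1L}$ cubes in all. Put
\[
M_Q=\max_{\calS\cap Q}(Y-b),\qquad\widehat M_Q=\max_{\calS\cap Q}(I_QY-b),\qquad\tau_j=C_2\sqrt L\,2^{-j\nu},
\]
with $\max\emptyset=-\infty$. By Lemma~\ref{lem:gauss}(iii), for $C_2$ large the following event $\Omega$ has probability at least $1-Ce^{-L}$: for every level $j$ and every cube of that level containing a site, $|M_Q-\widehat M_Q|\le\tau_j$. Let $j_0$ be the least integer with $2^{j_0\nu}\ge C_3L$, where $C_3\ge1$ is chosen below, and let $m_0=3L\cdot4^d2^{j_0d}\le CL^{1+d/\nu}$.

All cubes of level $0$ are active. At level $j$, compute $\widehat M_Q$ for the active cubes, and reject if one of these values exceeds $\tau_j$. Otherwise, retain the active cubes with $\widehat M_Q\ge-\tau_j$. Accept if none is retained. \emph{Give up}, and reject, if more than $m_0$ are retained or if $j=J$. In all other cases, the children of the retained cubes become active.

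Each level uses at most $2^dm_0n_0^d$ evaluations, and either stops or selects a subset of at most $2^dm_0$ active cubes. This proves (ii), with $m$ a constant multiple of $Jm_0$. On $\Omega$, the decision is correct unless the rule gives up.

\emph{Giving up at the last level.} Suppose that $\Omega$ holds and that the rule gives up at level $j$. Discarded cubes have $M_Q<0$ and active cubes have $M_Q\le2\tau_j$, so $M_U\le2\tau_j$. Retained cubes have $M_Q\ge-2\tau_j$. If $j=J$, it follows that $|M_U|\le2\tau_J$. By Lemma~\ref{lem:gauss}(ii), $M_U$ has a bounded density, so this has probability at most $C\sqrt L\,8^{-L}$.

\emph{Giving up because too many cubes are retained.} In this case $j>j_0$. The retained cubes have more than $3L\cdot4^d$ ancestors at level $j-j_0$, and each ancestor has $|M_Q|\le2\tau_j$. Split the cubes of level $j-j_0$ into $2^d$ classes according to the parities of their indices. Then some class has at least $3L$ cubes with $|M_Q|\le2\tau_j$, and none with $M_Q>2\tau_j$. We bound the probability of this event for a fixed $j$ and a fixed class.

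Apply Lemma~\ref{lem:gauss}(ii) to the class and condition on $Y'$. For the cubes containing sites, $M_Q=\sigma(\xi_Q-a_Q)$, where $\sigma=c2^{(j_0-j)\nu}$ and the $a_Q$ are constants. Put $\theta=2\tau_j/\sigma\le C/(C_3\sqrt L)$, which is at most one, and
\[
\pi_Q=\Pr(\xi_Q>a_Q+\theta),\qquad\pi_Q'=\Pr(|\xi_Q-a_Q|\le\theta),\qquad t_0=1+\sqrt{2C_1L}.
\]
If $a_Q>t_0$, then $\pi_Q'\le e^{-C_1L}$. The normal hazard rate at $y$ is at most $1+y_+$. So if $a_Q\le t_0$, then $\log(1+\pi_Q'/\pi_Q)\le2\theta(2+t_0)\le\log2$ for $C_3$ large, and hence $\pi_Q'\le\pi_Q$. Let $\mathcal N$ count the cubes of the class with $|M_Q|\le2\tau_j$. By independence,
\[
\E\big\{2^{\mathcal N}\,\mathbb I(M_Q\le2\tau_j\text{ throughout the class})\mid Y'\big\}=\prod_Q(1-\pi_Q+\pi_Q')\le e .
\]
The event in question therefore has probability at most $e\,2^{-3L}$. Summing over levels and classes proves (i).
\end{proof}

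\section{Smoothing by the Gaussian factor}

\begin{lem}\label{lem:smooth}
There is a constant $c_1>0$ with the following property. Let $\calS$ be admissible and let $\calA$ be a rectangle. For $z\in\mathbb C^d$ with $\|z\|<\varrho$, let $w_z$ be a function on $\R^d$ that vanishes outside $U=U(v)$ and satisfies $\|w_z\|_{C^n}\le c_1L^{-\lambda}$. Suppose that $w_z(s)$ is holomorphic in $z$, and real for real $z$. Then, on the real cube $\|z\|\le\varrho/4$, the function
\[
z\mapsto\Pr\{(1+w_z)Z\in\calA\}
\]
is within $Ce^{-L}$ of a polynomial of degree less than $L$.
\end{lem}

\begin{proof}
We construct a holomorphic function $\Psi$ on $\{\|z\|<\varrho\}$, bounded by $C$, that is within $Ce^{-L}$ of the probability for real $z$. This suffices. By Cauchy's estimate, the homogeneous part of degree $k$ of $\Psi$ is at most $C4^{-k}$ for $\|z\|\le\varrho/4$, so we can take the real part of its Taylor polynomial.

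\emph{The case $r<1$.} Let $t=C\sqrt L$, with $C$ large. At the sites in $U$, replace interval endpoints above $t$ by $+\infty$, and those below $-t$ by $-\infty$. By \eqref{eq:max}, this changes the probability by at most $Ce^{-L}$. So does restriction to the event $\Omega_0=\{\sup_U|Z_0|\le t\}$.

Given $Z_0$, the probability is a product over sites. Sites outside $U$ give factors in $[0,1]$ that do not depend on $z$. A site in $U$ with endpoints $b_\pm$ gives $\Phi(y_++\zeta_+)-\Phi(y_-+\zeta_-)$, where
\[
y_\pm=\frac{b_\pm-\sqrt rZ_0(s)}{\sqrt{1-r}},\qquad\zeta_\pm=\frac{b_\pm[\{1+w_z(s)\}^{-1}-1]}{\sqrt{1-r}},
\]
and $\zeta_\pm=0$ for an infinite endpoint. This expression is holomorphic in $z$. On $\Omega_0$, finite endpoints have $|y|\le C\sqrt L$ and $|\zeta|\le Cc_1/\sqrt L$. We also have $\Phi'(y)\le(1+|y|)\min\{\Phi(y),1-\Phi(y)\}$. For $c_1$ small, it follows that
\[
|\Phi(y+\zeta)-\Phi(y)|\le|\zeta|\Phi'(y)e^{|y\zeta|+|\zeta|^2/2}\le\min\{\Phi(y),1-\Phi(y)\}.
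\]
Each factor thus has modulus at most $\{\Phi(y_+)-\Phi(y_-)\}+\{1-\Phi(y_+)\}+\Phi(y_-)=1$. We let $\Psi$ be the expectation of the product over $\Omega_0$.

\emph{The case $r=1$.} Now $Z=Z_0$ and $n=n_0$. Let $\kappa=Cc_1L^{-\lambda}$ bound both $|w_z|$ and the multiplier norm in Lemma~\ref{lem:gauss}(i). For real $z$, the field $(1+w_z)Z$ belongs to $\mathcal Y$. Apply Lemma~\ref{lem:tree} to the sites in $U$, and note that $m\kappa\le Cc_1$. Let $O=\calS\setminus U$.

Fix a history $\mathsf h$. Let $\Sigma$ be the covariance matrix of $Z$ on $T_{\mathsf h}\cup O$, which is invertible by \eqref{eq:spec}. Write this Gaussian vector as $\Sigma^{1/2}G$, with $G$ standard normal. Let $\mathsf D$ be the diagonal matrix of the values of $w_z$, and put $\mathsf E=\Sigma^{-1/2}\mathsf D\Sigma^{1/2}$. Lemma~\ref{lem:gauss}(i) says that $\mathsf D\Sigma\mathsf D^*\le\kappa^2\Sigma$, so $\mathsf E$ has operator norm at most $\kappa$. Moreover, $\mathsf E$ has rank at most $m$, however large $O$ is, because $w_z$ vanishes on $O$.

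For real $z$, the likelihood ratio of $(1+w_z)Z$ to $Z$ on $T_{\mathsf h}\cup O$ is
\[
\mathcal L_{\mathsf h,z}=\det(\mathsf I+\mathsf E)^{-1}\exp(-G^\top\mathsf AG/2),\qquad\mathsf A=\{(\mathsf I+\mathsf E)^{-1}\}^\top(\mathsf I+\mathsf E)^{-1}-\mathsf I .
\]
This formula is holomorphic in $z$. The matrix $\mathsf A$ has rank at most $2m$ and norm at most $C\kappa$, so its real part has rank at most $4m$. For complex $z$ we therefore have
\[
|\mathcal L_{\mathsf h,z}|\le(1-\kappa)^{-m}\exp(C\kappa\,\Xi_{\mathsf h,z}),
\]
where $\Xi_{\mathsf h,z}$ is chi-squared with at most $4m$ degrees of freedom. Define
\[
\Psi(z)=\sum_{\mathsf h\text{ accepting}}\E\big[\mathbb I\{Z|_{T_{\mathsf h}}\in A_{\mathsf h}\}\;\mathbb I\{Z(s)\in I_s\text{ for all }s\in O\}\;\mathcal L_{\mathsf h,z}\big].
\]
Each term is holomorphic by dominated convergence, since $\Xi_{\mathsf h,z}\le|G|^2$ and $\kappa$ is small. For real $z$, the value $\Psi(z)$ is the probability that the rule accepts $(1+w_z)Z$ and that the constraints on $O$ hold. By Lemma~\ref{lem:tree}(i), it is within $Ce^{-L}$ of the required probability.

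Finally, the events $\{Z|_{T_{\mathsf h}}\in A_{\mathsf h}\}$ are disjoint, there are at most $e^m$ of them, and $\E\exp(\Xi_{\mathsf h,z}/4)\le4^m$. Since $4C\kappa\le1$, Jensen's inequality gives
\[
|\Psi(z)|\le\E\max_{\mathsf h}|\mathcal L_{\mathsf h,z}|
\le(1-\kappa)^{-m}\Big\{\sum_{\mathsf h}\E\exp(\Xi_{\mathsf h,z}/4)\Big\}^{4C\kappa}\le e^{C'm\kappa}\le C . \qedhere
\]
\end{proof}

We now apply this to the position of a single shock.

\begin{lem}\label{lem:shock}
Fix $v$. Let $S_0=1+\sum_iy_i\tilde\omega(\cdot-v_i)$ be a finite sum with $y_i>0$ and $\sum_{\|v_i-v\|\le3}y_i\le e^{4L}$. Let $0<y\le e^L$, and let $\sigma_0$ be as in \eqref{eq:levy}. For an admissible $\calS$ and a rectangle $\calA$, the function
\[
F(u)=\Pr\Big(g_\beta\big[\sigma_0\{S_0+y\tilde\omega(\cdot-u)\}\big]Z\in\calA\Big)
\]
satisfies $e_L(F;v)\le Ce^{-L}$.
\end{lem}

\begin{proof}
Put $S_1=S_0+y\tilde\omega(\cdot-v)\ge1$. Lemma~\ref{lem:kernel} and the bounds on the weights give $|\partial^\bj S_1|\le CL^{2|\bj|}S_1$ on $U(v)$, for $|\bj|\le n$. With $T_z$ built from $\tilde\omega$, let $\varepsilon_z=y(T_z-T_0)/S_1$. It vanishes for $|s-v|\ge1$. Since $y\{\tilde\omega(\cdot-v)+e^{-4L}\}\le S_1$, \eqref{eq:T1} and Leibniz's rule give
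\[
|\partial^\bj\varepsilon_z|\le CL^{2|\bj|+2}\varrho,\qquad|\bj|\le n .
\]
Define $w_z=\varepsilon_z$ if $\beta=0$. If $\beta>0$, define
\[
w_z=\{1+\beta\vartheta\log(1+\varepsilon_z)\}^{1/\beta}-1,\qquad\vartheta=\{1+\beta\log(\sigma_0S_1)\}^{-1}\in(0,1].
\]
Here $|\partial^\bj\vartheta|\le CL^{2|\bj|}$ on $U(v)$, and $w_z$ is an analytic function of $(\vartheta,\varepsilon_z)$ that vanishes when $\varepsilon_z=0$. In both cases, the chain rule and \eqref{eq:rho} give $\|w_z\|_{C^n}\le Cc_0L^{-\lambda}$. We fix $c_0$ so that $Cc_0\le c_1$.

For real $z$, we have $g_\beta\{\sigma_0S_1(1+\varepsilon_z)\}=g_\beta(\sigma_0S_1)(1+w_z)$. By \eqref{eq:T2}, the function $S_1(1+\varepsilon_z)=S_0+yT_z$ is within $e^{-9L}$ of $S_0+y\tilde\omega(\cdot-v-z)\ge1$, and the two agree outside $U(v)$. The derivative of $\log g_\beta(t)$ with respect to $\log t$ is at most $2$ in the relevant range. Lemma~\ref{lem:pert} therefore shows that $F(v+z)$ is within $Ce^{-L}$ of $\Pr\{(1+w_z)Z\in\calA'\}$, where $\calA'$ is the rectangle $\calA$ rescaled by $1/g_\beta(\sigma_0S_1)$. As $\varrho/4=L\delta/2$, Lemma~\ref{lem:smooth} completes the proof.
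\end{proof}

\section{Proofs of Theorem~\ref{thm:X}, Corollary~\ref{cor} and Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:X}(b)]
We claim that
\begin{equation}\label{eq:local}
e_L(F_X;v)\le Ce^{-cL}\bar x(v).
\end{equation}
Only the sites in $U(v)$ affect $F_X(u)$ for $\|u-v\|\le L\delta/2$. We may discard the other sites and, by homogeneity, assume $\bar x(v)=1$. Put
\[
\mathcal M(u)=\max_sx(s)\{e^{-L}+\tilde\omega(s-u)\}^\gamma W(s).
\]
By \eqref{eq:max}, $\E\max_sW(s)\le CL^{\gamma/2}$, so $|\E\mathcal M(u)-F_X(u)|\le CL^{\gamma/2}e^{-\min(1,\gamma)L}$. By \eqref{eq:max} again, with $t_1=CL^{\gamma/2}$ and $C$ large,
\[
\E\mathcal M(u)=\int_0^{t_1}\Pr\{\mathcal M(u)>t\}\,\dd t+O(e^{-L}).
\]
For each $t>0$, the function $u\mapsto\Pr\{\mathcal M(u)\le t\}$ has the form in Lemma~\ref{lem:shock}, with $\beta=0$, $S_0=1$, $y=e^L$ and $\sigma_0=e^{-L}$. Since $e_L$ is a seminorm that vanishes on constants, integration over $t$ gives \eqref{eq:local}.

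Lemma~\ref{lem:quad}, \eqref{eq:local} and \eqref{eq:xbar} now yield $\delta^d\sum_kF_X(u_k)=\{1+O(e^{-cL})\}\ell_X^\circ(x)$. By \eqref{eq:norm}, $\ell_X(x)$ equals the left side up to a factor $1+O(e^{-L})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:X}(a)]
Write $\Delta=\Delta_X(2)$ and $\chi(s,t)=\sum_k\E\min\{B_k(s)W(s),B_k(t)W(t)\}$. A translation of the pair changes $\chi$ by at most $2\Delta$. The correlation of $Z$ is bounded away from $-1$ at distances up to $2$, so $\E\min\{W(s),W(t)\}\ge c$ at those distances. Together with Jensen's inequality, this gives, for all $s$ and $t$,
\begin{equation}\label{eq:chi}
c\sum_k\min\{B_k(s),B_k(t)\}\le\chi(s,t)\le\sum_k\min\{B_k(s),B_k(t)\}.
\end{equation}
Let $\chi^*(h)=\sup_s\chi(s,s+h)$. Then $\chi^*(0)=1$, and $\chi^*(h)=0$ for $|h|\ge2$.

Suppose that $\chi^*(h)>4\Delta$. Then $\chi(s,s+h)\ge\chi^*(h)/2$ for all $s$. At most $K'=3^dK$ basis functions meet a unit cube. By \eqref{eq:chi}, there are thus an index $k$ and a Borel set $E$ of volume at least $1/K'$ such that
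\[
\min\{B_k(s),B_k(s+h)\}\ge\chi^*(h)/(2K'),\qquad s\in E .
\]
Applying \eqref{eq:chi} to the pairs $(s,s'+h)$ with $s,s'\in E$ gives $\chi^*(h+v)\ge c\chi^*(h)/K$ for every $v\in E-E$.

The set $E-E$ is symmetric. If $|h+v|^2<|h|^2+\theta$ throughout this set, then all its points satisfy $|v|^2<\theta$ and $2|v^\top h|<\theta$. The volume of $E$ is then at most $C\min\{\theta^{d/2},\theta^{(d+1)/2}/|h|\}$. We can therefore choose $v\in E-E$ with
\[
|h+v|^2\ge|h|^2+c\max\{K^{-2/d},(|h|/K)^{2/(d+1)}\}.
\]
Start at $h=0$ and repeat this step as long as $\chi^*(h)>4\Delta$. After one step, $|h|^2\ge cK^{-2/d}$. Doubling $|h|^2$ from a value $y$ takes at most $1+Cy^{d/(d+1)}K^{2/(d+1)}$ steps. Since $|h|^2<4$ throughout, summing over dyadic values of $y$ shows that the iteration stops within $T\le CK^{2/(d+1)}$ steps. At that point $4\Delta\ge\chi^*(h)\ge(c/K)^T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
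The bounds on $K_R$ follow from Theorem~\ref{thm:R}. If $8^dK>N$, so that part (a) does not apply, then $K\ge c\epsilon^{-d/2}$ holds already. The bounds on $K_X$ follow from Theorem~\ref{thm:X}. For the upper bound, note that when $K\ge C\{\log(1/\epsilon)\}^{1/a}$ with $C$ large, every set of $\lceil\epsilon^{-d}\rceil$ sites is admissible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Take $h=(2-t)e_1$ with $t\in(0,1)$. The intersection of the open unit balls around $s$ and $s+h$ has volume at most $Ct^{(d+1)/2}$. Averaged over $s$ in a unit cube, it contains at most $CKt^{(d+1)/2}$ knots. For $t=cK^{-2/(d+1)}$, some $s$ therefore has no knot in this intersection, and $\chi(s,s+h)=0$. On the other hand, the normalizing sum is at most $CK$, so $B_k(u_k\pm h/2)\ge ct^6/K$. By \eqref{eq:chi}, $2\Delta_X(2)\ge ct^6/K$.

(b) Given $x$, define $x^{(j)}$ by replacing each support point with $j$ distinct points within distance $1/j$, all with the same weight. The maximum of $Z_+$ over such a cluster, divided by $\{2(1-r)\log j\}^{1/2}$, tends to one in every $L^p$, because $Z_0$ is locally bounded with Gaussian tails. By continuity of the basis functions, for every $h$,
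\[
\frac{\E\{Z(0)_+^\gamma\}}{\{2(1-r)\log j\}^{\gamma/2}}\,\ell_X(x_h^{(j)})\to\ell_R(x_h),\qquad j\to\infty .
\]
Take ratios, and apply Theorem~\ref{thm:R}(a).
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}

\emph{Part (a).} We may assume $M\le e^L$, since otherwise the bound is trivial. Enlarge each covering cube to the concentric cube of side $3$, and let $D$ be the union. Only shocks with $v_i\in D$ affect $\calS$, and $\mu(D)\le3^dV$ for both $\mu=\mu_K$ and $\mu=\mu_\infty$.

We first truncate the weights in both processes. A shock in $D$ with $y_i>e^L$ occurs with probability at most $CVMe^{-qL}$. In each enlarged cube, the weights below $e^{-L/2}$ have a sum with mean at most $CMe^{-L/2}$. Except with probability $CVMe^{-L/4}$, all these sums are at most $e^{-L/4}$. Deleting the small weights then changes $\log g_\beta(\sigma_0S^\mu)$ by at most $Ce^{-L/4}$ on $\calS$. By Lemma~\ref{lem:pert}, we may thus replace $\Pi$ by its restriction $\Pi_L$ to $[e^{-L/2},e^L]$, at a cost of $C(1+M)Ve^{-cL}$. This restriction satisfies
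\[
\Pi_L(0,\infty)\le Me^{L/2},\qquad\int y\,\Pi_L(\dd y)\le Me^L .
\]

For a finite configuration $\mathcal P$ of shocks, let $\mathcal G(\mathcal P)$ be the conditional probability of the rectangle, and put
\[
F_{\mathcal P,y}(u)=\mathcal G(\mathcal P\text{ with the shock }(y,u)\text{ added})-\mathcal G(\mathcal P).
\]
This function of $u$ is continuous, bounded by one, and zero outside $D$. For $t\in[0,1]$, let $\mathcal P_t$ be a Poisson process on $(0,\infty)\times D$ with the finite intensity $\Pi_L\otimes\{(1-t)\mu_K+t\mu_\infty\}$. Differentiating the series for a Poisson expectation gives the perturbation formula (Last and Penrose, 2017, Chapter~19)
\[
\frac{\dd}{\dd t}\E\,\mathcal G(\mathcal P_t)=\E\int\Big\{\int F_{\mathcal P_t,y}\,\dd\mu_\infty-\int F_{\mathcal P_t,y}\,\dd\mu_K\Big\}\Pi_L(\dd y).
\]
By Lemma~\ref{lem:quad}, the term in braces is at most $2\int e_L(F_{\mathcal P_t,y};v)\,\dd v$ in absolute value. The integrand is at most one, and vanishes outside a fixed set of volume $5^dV$. By Lemma~\ref{lem:shock}, it is at most $Ce^{-L}$ unless the weights with $\|v_i-v\|\le3$ sum to more than $e^{4L}$. By Markov's inequality, this has probability at most $CMe^{-3L}\le Ce^{-2L}$. Hence
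\[
\Big|\frac{\dd}{\dd t}\E\,\mathcal G(\mathcal P_t)\Big|\le CV\cdot Me^{L/2}\cdot e^{-L}.
\]
Integration over $t$ proves (a).

\medskip\noindent
\emph{Part (b).} The support of $P_k-1$ starts at zero, so this variable has no drift. It is the sum of the points of a Poisson process with intensity $\Pi_0$, and $\int\min(y,1)\,\Pi_0(\dd y)<\infty$. The sum can be at most $y$ only if no point exceeds $y$, so
\[
\Pi_0(y,\infty)\le-\log\{1-(1+y)^{-\gamma}\}.
\]
Thus $\Pi_0$ satisfies \eqref{eq:M} with $q=\min(1,\gamma/2)$.

Put $\bar\omega=\int\tilde\omega$ and $\sigma_0=K^{1-1/\gamma}\bar\omega$. If $\gamma\ge1$ and $K\ge\max\omega$, then $\sigma_0=K\int(\omega/K)^{1/\gamma}\ge1$, as required when $\beta>0$. Let $\Pi$ be $K$ times the image of $\Pi_0$ under $y\mapsto y/(K\bar\omega)$. Then $M\le CK$, and $X^{\mu_\infty}$ has the law of $X^\circ$. Moreover, we can realize $S^{\mu_K}$ as
\[
S^{\mu_K}(s)=1+\sum_k\frac{P_k-1}{K\bar\omega}\,\tilde\omega(s-u_k).
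\]
The SHOT model with the basis \eqref{eq:bump} has
\[
S(s)=\Big\{\sum_k\omega(s-u_k)\Big\}^{-1/\gamma}\Big\{\sum_k\tilde\omega(s-u_k)+\sum_k(P_k-1)\tilde\omega(s-u_k)\Big\}.
\]
Applying \eqref{eq:norm} to $\omega$ and to $\tilde\omega$ gives $|\log S-\log(\sigma_0S^{\mu_K})|\le Ce^{-L}$, for all $s$ and all values of the $P_k$. By Lemma~\ref{lem:pert}, the rectangle probabilities of $X$ and $X^{\mu_K}$ differ by at most $CV\sqrt L\,e^{-L}$. Part (a) completes the proof, the factor $1+M\le CK$ being absorbed by decreasing $c$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.

Anderson, N. H., Hall, P. and Titterington, D. M. (1998). Edgeworth expansions in very-high-dimensional problems. \emph{Journal of Statistical Planning and Inference}, 70.

Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes. \emph{Stochastic Processes and their Applications}, 99.

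Calvin, J. M., Hefter, M. and Herzwurm, A. (2017). Adaptive approximation of the minimum of Brownian motion. \emph{Journal of Complexity}, 39.

Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Annals of Applied Probability}, 33.

Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. \emph{Biometrika}, 106.

Foug\`eres, A.-L., Mercadier, C. and Nolan, J. P. (2013). Dense classes of multivariate extreme value distributions. \emph{Journal of Multivariate Analysis}, 116.

Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. \emph{Advances in Neural Information Processing Systems}, 31. arXiv:1901.04884.

Hazra, A., Huser, R. and Bolin, D. (2021). Efficient modeling of spatial extremes over large geographical domains. arXiv:2112.10248.

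Huser, R., Opitz, T. and Thibaud, E. (2017). Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. \emph{Spatial Statistics}, 21.

Katscher, C., Novak, E. and Petras, K. (1996). Quadrature formulas for multivariate convex functions. \emph{Journal of Complexity}, 12.

Krupskii, P. and Huser, R. (2022). Modeling spatial tail dependence with Cauchy convolution processes. \emph{Electronic Journal of Statistics}, 16. arXiv:2102.07094.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. \emph{Advances in Neural Information Processing Systems}, 24.

Reich, B. J. and Shaby, B. A. (2012). A hierarchical max-stable spatial model for extreme precipitation. \emph{Annals of Applied Statistics}, 6.

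Shi, M., Zhang, L., Risser, M. D. and Shaby, B. A. (2024). Spatial scale-aware tail dependence modeling for high-dimensional spatial extremes. arXiv:2412.07957.

Smith, R. L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript.

Steutel, F. W. and van Harn, K. (2004). \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker.

Strang, G. and Fix, G. (1973). A Fourier analysis of the finite element variational method. In \emph{Constructive Aspects of Functional Analysis}. Edizioni Cremonese.

Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 56.

Wang, Y. and Stoev, S. A. (2011). Conditional sampling for spectrally discrete max-stable random fields. \emph{Advances in Applied Probability}, 43.

Zhang, L., Ma, X., Wikle, C. K. and Huser, R. (2023). Flexible and efficient emulation of spatial extremes processes via variational autoencoders. arXiv:2307.08079.

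\endgroup

\end{document}
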